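\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amssymb,enumerate,hyperref}

\newcommand{\bR}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\newcommand{\ee}{\mathrm e}
\newcommand{\veps}{\varepsilon}
\DeclareMathOperator{\med}{med}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Segregation learning on graphs]{Segregation learning on graphs: sharp uniqueness and fast computation of the minimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bozorgnia, Fotouhi, Arakelyan and Elmoataz proved that their segregation model for semi-supervised learning has a unique minimizer on every connected graph. We make this theorem effective and prove a converse. First, we compute the minimizer exactly from at most $n^2$ linear systems, where $n$ is the number of unlabeled vertices, whatever the weights and the number of classes. Then we give an iteration which contracts an error bound by the factor $9/10$ on every graph, and deduce an algorithm with almost linear running time. Both methods also work on directed graphs, where no energy is available. Finally, we determine all interaction coefficients for which the uniqueness theorem is true. With three or more classes, any other nonnegative value of the coupling constant makes the minimization NP-hard.
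\end{abstract}

\maketitle

\section{Introduction}

In graph based semi-supervised learning, the data are the vertices $\cX$ of a graph whose weights $w_{xy}\ge0$ measure similarity. Each vertex of a subset $\Gamma$ is known to belong to one of $k$ classes, and the other vertices have to be classified. Laplace learning \cite{ZGL} extends the indicator function $\phi_i$ of each class harmonically. Poisson learning \cite{CCTS} places sources at the labeled vertices instead. Both methods amount to $k$ linear systems for the graph Laplacian.

A nonlinear alternative comes from strongly competing species, whose limiting densities have disjoint supports \cite{CTV,CL}. Consider the functional
\begin{equation}\label{Jbeta}
J_\beta(u)=\frac12\sum_{i=1}^k\|\nabla u_i\|^2-\sum_{i<j}\beta_{ij}(\nabla u_i,\nabla u_j)
\end{equation}
on the set
\[
\cK=\{u=(u_1,\dots,u_k):\ u_i=\phi_i\text{ on }\Gamma,\ u_i\ge0,\ u_iu_j=0\text{ for }i\ne j\}.
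\]
Bozorgnia, Fotouhi, Arakelyan and Elmoataz \cite{BFAE} observed that there may be several minimizers when $\beta_{ij}\equiv0$. Their main theorem \cite[Theorem 5.5]{BFAE} says that for $\beta_{ij}\equiv1$ the minimizer is unique on every connected graph. (Their sum over $i\neq j$ must be read over unordered pairs; see Theorem \ref{thm:class}.) This minimizer solves
\begin{equation}\label{scheme}
u_i=\max\Big(\cA u_i-\sum_{j\ne i}\cA u_j,\,0\Big)\qquad\text{in }\cX\setminus\Gamma,
\end{equation}
where $\cA$ is the weighted average over neighbors. Their algorithm iterates the right hand side of \eqref{scheme}, and they give no bound for its cost. The same scheme was studied on grids in \cite{AB1,ABa}, and uniqueness for a wider class of systems on graphs is proved in \cite{AB2}.

Several general theories apply to this problem. Segregated states are maps into a star-shaped tree \cite{CL}, and \eqref{scheme} says that $u(x)$ is the barycenter of the neighboring values. Uniqueness and convergence of the iteration therefore follow from the contraction property of barycenters \cite{St}. The number of iterations, however, is unbounded even with two unlabeled vertices. For convex energies on products of trees there is the scaling technique of Hirai \cite{Hi}, which uses a linear number of minimum cuts on each scale. For symmetric weights the problem can also be written as a convex quadratic program (Remark \ref{rem:general}), to which the recent strongly polynomial algorithm of Cui, Li and Miao \cite{CLM} applies. Finally, fixed points of contractions in the maximum norm can now be approximated in polynomial time, by a result of OpenAI presented in \cite{Fe}. Thus polynomial solvability as such follows from general results. To our knowledge, none of them gives the bounds below.

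Let $n$ be the number of unlabeled vertices and $m$ the number of edges leaving them. Let $\kappa$ bound the expected time which the random walk needs to reach $\Gamma$. We strengthen the theorem of \cite{BFAE} as follows.

\begin{itemize}
\item The unique solution is computed \emph{exactly} by at most $n^2$ pivots, each of which solves one linear system of size at most $n$. The algorithm is strongly polynomial and uses $O(n^4+kmn)$ operations (Theorem \ref{thm:exact}).
\item It is computed with uniform error $\veps$ in
\[
(km)^{1+o(1)}\log^{O(1)}(2\kappa)\,\log(1/\veps)
\]
expected operations (Theorem \ref{thm:fast}). Up to the subpolynomial and logarithmic factors, this is the cost of applying the graph Laplacian once to $k$ functions.
\item For $\beta_{ij}\ge0$, the minimizer of $J_\beta$ is unique on all connected graphs if and only if $\beta_{ij}\equiv1$. We also determine all nonsymmetric coefficients in \eqref{scheme} that preserve existence and uniqueness (Theorem \ref{thm:class}). If $k\ge3$ and $\beta_{ij}\equiv\beta\ne1$, the minimization is NP-hard (Theorem \ref{thm:hard}). This includes the first model of \cite{BFAE}.
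\end{itemize}

The first two results hold on directed graphs, such as nearest neighbor graphs that have not been symmetrized, and they allow absorption terms.

Both algorithms measure progress by the distance to the solution in the maximum norm, an idea used for steepest descent in \cite{KS,Hi}. Once a class has been chosen at each vertex, \eqref{scheme} reduces to a diagonally dominant complementarity problem, and for such problems a linear number of pivots is known to suffice \cite{PC}. The difficulty is the choice among $k^n$ labelings. In Section \ref{sec:pivot} we show that $n$ labelings are enough. In Section \ref{sec:lift} we avoid the choice by giving $k$ separate unknowns to each vertex where the current approximation is small.

\section{Calculus on graphs and the segregation problem}\label{sec:setting}

Let $\cX$ be a finite set with weights $w_{xy}\ge0$, which need not be symmetric. Put $\Omega=\cX\setminus\Gamma$ and $n=|\Omega|\ge1$, and let $m$ be the number of pairs $(x,y)\in\Omega\times\cX$ with $w_{xy}>0$. A \emph{path to $\Gamma$} is a sequence $x_0,\dots,x_{q-1}\in\Omega$, $x_q\in\Gamma$ with $w_{x_lx_{l+1}}>0$ for $l<q$. We always assume that such a path starts at each vertex of $\Omega$. This holds if the graph is undirected and connected and $\Gamma\neq\emptyset$. For $x\in\Omega$ set
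\[
d(x)=\sum_{y\in\cX}w_{xy},\qquad p_{xy}=\frac{w_{xy}}{d(x)},\qquad \cA g(x)=\sum_{y\in\cX}p_{xy}\,g(y).
\]
Inequalities, moduli and positive parts of vectors and matrices are taken entrywise, and $\one$ is the vector of ones. The matrix $P=(p_{xy})_{x,y\in\Omega}$ satisfies $\|P^n\|_\infty<1$ by Proposition \ref{prop:max}. We denote by $\kappa\geq1$ any number with
\[
\sum_{l\ge0}P^l\one\le\kappa\one .
\]
For symmetric weights, $(\nabla g,\nabla g')=\frac12\sum_{x,y}w_{xy}(g(y)-g(x))(g'(y)-g'(x))$ and $\|\nabla g\|^2=(\nabla g,\nabla g)$.

Let $k\ge2$. For $z,z'\in\bR^k$ write $\hat z_i=z_i-\sum_{j\ne i}z_j$ and $\rho(z,z')=\sum_i|z_i-z_i'|$. We use the star and the cone
\[
\Sigma=\{re_i:\ r\ge0,\ 1\le i\le k\},\qquad
\cC=\{h\in\bR^k:\ h_i+h_j\le0\text{ for }i\ne j\}.
\]
The cone is convex, is preserved when coordinates are decreased, and contains $\hat z$ for every $z\ge0$. Also $(\hat z)^+=z$ for $z\in\Sigma$.

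\begin{lemma}\label{lem:star}
Let $z=re_j\in\Sigma$, $z'\in\Sigma$ and $g,h\in\cC$. Then
\begin{enumerate}[(i)]
\item $\rho(z,z')=|r-\hat z'_j|=\|\hat z-\hat z'\|_\infty$;
\item $h^+\in\Sigma$, and $(\widehat{h^+})_i\ge h_i$ for all $i$, with equality if $h_i>0$;
\item $\rho(g^+,h^+)\le\|g-h\|_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $z'=se_l$, the first two quantities equal $|r-s|$ for $l=j$ and $r+s$ for $l\ne j$. Moreover, $\hat z_j=r$, and $|\hat z_i-\hat z_i'|\le\rho(z,z')$ for all $i$.

(ii) At most one coordinate of $h$ is positive. If none is, then $\widehat{h^+}=0\ge h$. If $h_l>0$, then $(\widehat{h^+})_l=h_l$, and $(\widehat{h^+})_i=-h_l\ge h_i$ for $i\ne l$.

(iii) If $g_i>0$ and $h_l>0$ with $i\ne l$, then $\rho(g^+,h^+)=g_i+h_l\le g_i-h_i$. Otherwise $\rho(g^+,h^+)=|g_i^+-h_i^+|$ for some $i$.
\end{proof}

The boundary data are an arbitrary map $\phi:\Gamma\to\Sigma$, so $\cK$ is the set of maps $\cX\to\Sigma$ extending $\phi$. Given absorption rates $f_i:\Omega\to[0,\infty)$, define $\cT:\cK\to\cK$ by
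\[
\cT u(x)=\big(\cA\hat u(x)-f(x)\big)^+\quad\text{for }x\in\Omega,\qquad \cT u=\phi\quad\text{on }\Gamma .
\]
The values lie in $\Sigma$ because $\cA\hat u(x)-f(x)\in\cC$. For $f=0$, the equation $u=\cT u$ is \eqref{scheme}. The next theorem contains \cite[Theorem 5.5]{BFAE}. Its proof is the standard barycenter argument \cite{St}, which we include because we need inequality \eqref{contraction}.

\begin{theorem}\label{thm:unique}
For $u,u'\in\cK$ we have
\begin{equation}\label{contraction}
\rho(\cT u,\cT u')\le\cA\,\rho(u,u')\qquad\text{in }\Omega .
\end{equation}
The map $\cT$ has exactly one fixed point $u^*$, and in $\Omega$
\begin{equation}\label{super}
\hat u_i^*\ge\cA\hat u_i^*-f_i,\qquad\text{with equality where }u_i^*>0 .
\end{equation}
If the weights are symmetric, $u^*$ is the unique minimizer over $\cK$ of
$J_1(u)+\sum_{x\in\Omega}d(x)f(x)\cdot u(x)$, where $J_1$ is \eqref{Jbeta} with $\beta_{ij}\equiv1$.
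\end{theorem}

\begin{proof}
Parts (iii) and (i) of Lemma \ref{lem:star} give \eqref{contraction}. Hence $\cT^n$ is a strict contraction of $\cK$ for the complete metric $\max_\cX\rho(u,u')$, and $\cT$ has a unique fixed point. Part (ii) gives \eqref{super}.

For symmetric weights, inspection of each edge shows that
\[
J_1(u)=\frac14\sum_{x,y}w_{xy}\,\rho(u(x),u(y))^2 .
\]
The functional is thus coercive and has a minimizer $u$. For $x\in\Omega$, the value $u(x)$ minimizes
$\frac12\sum_yp_{xy}\rho(z,u(y))^2+f(x)\cdot z$ over $z\in\Sigma$. (A loop at $x$ contributes a term which is itself minimal at $z=u(x)$.) At $z=re_i$ this function equals
\[
\tfrac12r^2-r\big(\cA\hat u_i(x)-f_i(x)\big)
\]
plus a constant independent of $r$ and $i$. The bracket is positive for at most one $i$, so the only minimum point is $\cT u(x)$. Therefore $u=u^*$.
\end{proof}

\begin{remark}\label{rem:general}
Let $f=0$.

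(a) Iterating $\cT$ can be arbitrarily slow. Take a path with two edges of weights $1$ and $W$, whose first vertex has the label $e_1$. Then $u^*\equiv e_1$, and one may take $\kappa=2W+2$. Starting from zero, each iteration raises $\max_\Omega u_1$ by at most $1/(W+1)$. Hence $\kappa/4$ iterations are needed to reach the error $1/2$.

(b) System \eqref{scheme} is a linear complementarity problem with matrix $I-P\otimes(2I_k-\one\one^T)$. This matrix has the eigenvalue $1-2\lambda$, where $\lambda$ is the spectral radius of $P$. For $\lambda>1/2$ it is therefore neither positive semidefinite nor a P-matrix, and no positive scaling makes it diagonally dominant. So methods for scalar obstacle problems do not apply directly.

(c) For symmetric weights, Lemma \ref{lem:star} shows that $u^*=h^+$ for any minimizer $h:\cX\to\cC$ of $\sum w_{xy}\|h(x)-h(y)\|_\infty^2$ with $h=\hat\phi$ on $\Gamma$. This is the convex program mentioned in the introduction.
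\end{remark}

\section{Pivoting method}\label{sec:pivot}

We call $u\in\cK$ \emph{basic} if at each $x\in\Omega$ either $u(x)=0$ or $u(x)=\cT u(x)$. The algorithm starts from the basic state which vanishes on $\Omega$. As long as $u\ne\cT u$, it performs the following \emph{round}.

\begin{enumerate}[(1)]
\item Divide $\Omega$ into free, moving and frozen vertices:
\[
F=\{u\ne0\},\qquad M=\{u=0,\ \cT u\ne0\},\qquad Z=\{u=\cT u=0\}.
\]
For $x\in F\cup M$ let $\sigma(x)$ be the index of the positive coordinate of $\cT u(x)$, and put $\sigma=1$ on $Z$. During the round $\sigma$ is fixed and $u(x)=r(x)e_{\sigma(x)}$. The residual
\[
g(x)=\cA\hat u_{\sigma(x)}(x)-f_{\sigma(x)}(x)-r(x)
\]
then has the form $g=c-Lr$ with a fixed vector $c$. Here $L_{xy}=\delta_{xy}-p_{xy}$ if $\sigma(x)=\sigma(y)$, and $L_{xy}=p_{xy}$ otherwise.

\item Find $\nu:\Omega\to\bR$ with $\nu=1$ on $M$, $\nu=0$ on $Z$ and $L\nu=0$ on $F$.

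\item Take the largest $t$ such that $r+t\nu\ge0$ on $F$ and $g-tL\nu\ge0$ on $M$. Replace $r$ by $r+t\nu$, and update $u$ and $g$. Transfer to $Z$ the vertices of $F$ where now $r=0$, and to $F$ the vertices of $M$ where now $g=0$.

\item If $M\ne\emptyset$, return to (2). Otherwise the round ends.
\end{enumerate}

One execution of (2) and (3) is a \emph{pivot}. Let us check that the round is well defined. At its start $M\ne\emptyset$ and
\begin{equation}\label{invariant}
r>0,\ g=0\ \text{ on }F,\qquad r\ge0,\ g>0\ \text{ on }M,\qquad r=0\ \text{ on }Z .
\end{equation}
Since $|I-L|=P$, all principal submatrices of $L$ are invertible, so $\nu$ exists and is unique. By \eqref{invariant} we have $t>0$. If $t$ were infinite, then $L\nu\le0$ on $M$. This would give $|\nu|\le P|\nu|$ on $\Omega$ and hence $\nu=0$, which is false. So $t$ is finite, at least one vertex is transferred, and \eqref{invariant} is preserved. Vertices travel only in the order $M\to F\to Z$. Hence the round ends, and by \eqref{invariant} it ends in a basic state.

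A round may assign wrong classes. The next lemma shows that it nevertheless cannot increase the largest error.

\begin{lemma}\label{lem:pivot}
Let a pivot change $u$ into $u'$, and put $\delta=\rho(u,u^*)$, $\delta'=\rho(u',u^*)$. Suppose that $\delta\le D$ on $\cX$, where $D>0$. Then $\delta'\le D$ on $\cX$.

Moreover, consider a path to $\Gamma$ each of whose vertices satisfies $\delta<D$ or belongs to $M$ before the pivot. Then $\delta'<D$ along the whole path.
\end{lemma}

\begin{proof}
Primes denote values after the pivot, while $F,M,Z$ are the sets before it. For $x\in F\cup M$, the vector $\cA\hat u'(x)-f(x)$ lies in $\cC$, and its coordinate of index $\sigma(x)$ is $r'(x)+g'(x)\ge0$. Its other coordinates are then nonpositive, so
\[
\cT u'(x)=\big(r'(x)+g'(x)\big)e_{\sigma(x)} .
\]
On $F$ we have $g'=0$, and on $M$ we have $r<r'\le r'+g'$. In both cases $r'=(1-\theta)r+\theta(r'+g')$ with some $\theta=\theta(x)\in(0,1]$. Put $\theta=0$ on $Z$. The function $s\mapsto\rho(se_{\sigma(x)},u^*(x))$ is convex, so \eqref{contraction} yields
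\begin{equation}\label{implicit}
\delta'\le(1-\theta)\,\delta+\theta\,\cA\delta'\qquad\text{in }\Omega .
\end{equation}

Suppose that $D'=\max\delta'>D$. Since $\delta'=0$ on $\Gamma$, Proposition \ref{prop:max} gives $x\in\Omega$ with $\delta'(x)=D'>\cA\delta'(x)$. As $\delta(x)<D'$, this contradicts \eqref{implicit}. Thus $\delta'\le D$.

Now let $x_0,\dots,x_q$ be the path. We have $\delta'(x_q)=0<D$. If $\delta'(x_{l+1})<D$, then $\cA\delta'(x_l)<D$. By hypothesis $\delta(x_l)<D$ or $\theta(x_l)>0$, and in either case \eqref{implicit} gives $\delta'(x_l)<D$. Backward induction finishes the proof.
\end{proof}

\begin{theorem}[Exact solution]\label{thm:exact}
The algorithm reaches $u^*$ after at most $n$ rounds and at most $n^2$ pivots. It uses $O(n^4+kmn)$ arithmetic operations and comparisons. For rational data, all numbers which occur have bit length polynomial in the size of the input.
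\end{theorem}

\begin{proof}
{\bf Step 1:} In each round some vertex leaves the origin for good.

Let $u$ be the state at the start of the round, $\delta=\rho(u,u^*)$ and $D=\max\delta>0$. By Proposition \ref{prop:max} there is a path $x_0,\dots,x_q$ to $\Gamma$ with $\delta(x_0)=D$ and $\delta(x_l)<D$ for $l\ge1$. By \eqref{contraction},
\[
\rho(\cT u(x_0),u^*(x_0))\le\cA\delta(x_0)<D=\rho(u(x_0),u^*(x_0)).
\]
Hence $\cT u(x_0)\ne u(x_0)$. Since $u$ is basic, $u(x_0)=0$ and $x_0\in M$. In particular $\rho(0,u^*(x_0))=D$.

By Lemma \ref{lem:pivot}, after the first pivot of the round the error is at most $D$ everywhere and less than $D$ on this path. By the same lemma, with the same $D$ and the same path, this remains true after every later pivot of every round. Therefore $u(x_0)$ never vanishes again.

\medskip
{\bf Step 2:} Counting.

The vertices found in Step 1 are distinct, so there are at most $n$ rounds. In round $j$, the $j-1$ vertices found earlier stay in $F$. The new one is transferred once, and each of the others at most twice. So the number of pivots is at most $\sum_{j=1}^n(2(n-j)+1)=n^2$.

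Computing $\cT u$, $c$ and $L$ at the start of a round costs $O(km+n^2)$ operations, and inverting the submatrix $L_{FF}$ costs $O(n^3)$. When a vertex enters or leaves $F$, the block inversion formula updates the inverse in $O(n^2)$ operations. The rest of a pivot also costs $O(n^2)$. Thus a round costs $O(n^3+km)$.

\medskip
{\bf Step 3:} Size of the numbers.

Throughout a round $r$ is constant on $M$, because these vertices start at zero and move with the same speed. The conditions that $r$ be constant on $M$, vanish on $Z$ and satisfy $Lr=c$ on $F$ describe exactly the line along which the pivot moves. One further equation, $r(x)=0$ or $(Lr)(x)=c(x)$, determines the point where it stops. So each iterate solves a nonsingular linear system whose coefficients are $0$, $\pm1$ or entries of $L$ and $c$. These entries depend only on the input and on $\sigma$. Cramer's rule bounds the bit length of $r$, $\nu$ and $L_{FF}^{-1}$ by a polynomial. The remaining numbers are obtained from these by a bounded number of matrix operations and divisions.
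\end{proof}

The bound on the rounds is attained on a path with one labeled end and $f=0$, where only one vertex is moving in each round.

\section{Lifting method}\label{sec:lift}

For large graphs we want an approximation at a cost close to $km$. Multiplying $\phi$, $f$ and $u^*$ by a common factor, we assume in this section and the next that $\phi_i\le1$. Since $u_i^*\le\cA u_i^*$, the maximum principle gives $\rho(0,u^*)\le1$.

Suppose that we know $u\in\cK$ and $t>0$ with
\begin{equation}\label{5t}
\rho(u,u^*)\le5t\qquad\text{on }\cX .
\end{equation}
Put $\Omega_j=\{x\in\Omega:u_j(x)\ge t\}$ for $1\le j\le k$, and let $\Omega_0$ be the rest of $\Omega$. A vertex of $\Omega_j$ receives one unknown and a vertex of $\Omega_0$ receives $k$ unknowns. They are indexed by
\[
\cI=\{(x,j):x\in\Omega_0\cup\Omega_j,\ 1\le j\le k\}.
\]
Writing $\med$ for the median of three numbers, we look for $h:\cX\to\bR^k$ with
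\begin{equation}\label{lift}
\begin{cases}
h_j(x)=\med\big(\hat u_j(x)-t,\ \cA h_j(x)-f_j(x),\ \hat u_j(x)+t\big), &(x,j)\in\cI,\\
h_i(x)=-h_j(x), & x\in\Omega_j,\ j\geq1,\ i\ne j,\\
h(x)=\hat\phi(x), & x\in\Gamma .
\end{cases}
\end{equation}
No segregation is imposed on $\Omega_0$.

The function $\hat u$ satisfies the last two lines of \eqref{lift}. Hence, in the variables $v_{(x,j)}=(h_j(x)-\hat u_j(x))/t$, the system is the scalar double obstacle problem
\begin{equation}\label{obstacle}
v=\med(-\one,\ c+Sv,\ \one)\qquad\text{in }\bR^{\cI}.
\end{equation}
Here $c_{(x,j)}=(\cA\hat u_j-f_j-\hat u_j)(x)/t$. Each $y\in\Omega$ contributes one entry to the row $(x,j)$ of $S$. This entry is $p_{xy}$ in the column $(y,j)$ if $(y,j)\in\cI$. Otherwise it is $-p_{xy}$ in the column $(y,i)$, where $y\in\Omega_i$. So $S$ has at most $km$ nonzero entries, and $(|S|^l\one)_{(x,j)}=(P^l\one)(x)$. In particular,
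\begin{equation}\label{S}
|S|\one\le\one,\qquad\sum_{l\ge0}|S|^l\one\le\kappa\one .
\end{equation}
The $n$th iterate of the right hand side of \eqref{obstacle} is a strict contraction. Thus there is a unique solution, and it is the limit of the iterates starting from $v=0$. Since $|Sv|\le\one$ when $|v|\le\one$, truncating the entries of $c$ to $[-2,2]$ does not change the solution.

\begin{lemma}\label{lem:lift}
Under \eqref{5t}, the solution of \eqref{lift} satisfies $h(x)\in\cC$ and $\|h(x)-\hat u^*(x)\|_\infty\le4t$ for all $x\in\cX$.
\end{lemma}

\begin{proof}
{\bf Step 1:} The values lie in $\cC$.

The iteration starts from $h=\hat u$, and $\cC$ is closed. So it suffices to show that if $h$ has values in $\cC$, then so does the next iterate $h'$. For $x\in\Omega_j$, $j\geq1$, we have $h'_j(x)\ge u_j(x)-t\ge0$. Hence $h'(x)=\hat z$ with $z=h'_j(x)e_j\in\Sigma$. For $x\in\Omega_0$, both $b=\cA h(x)-f(x)$ and $\hat u(x)$ lie in $\cC$. The median is odd and nondecreasing, so at $x$ we have for $i\ne j$
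\[
h'_i=\med(\hat u_i-t,\,b_i,\,\hat u_i+t)\le\med(-\hat u_j-t,\,-b_j,\,-\hat u_j+t)=-h'_j .
\]

\medskip
{\bf Step 2:} Location of the largest error.

Let $\delta(y)=\|h(y)-\hat u^*(y)\|_\infty$ and suppose that $D=\max\delta>4t$. Proposition \ref{prop:max} gives $x\in\Omega$ with $\delta(x)=D>\cA\delta(x)$. From now on all functions are evaluated at $x$. We claim that for some $j$ with $(x,j)\in\cI$ one of the following holds:
\[
\text{(a)}\quad u_j^*>0\ \text{ and }\ \hat u_j^*-h_j=D,\qquad\qquad
\text{(b)}\quad h_j-\hat u_j^*=D .
\]
If $x\in\Omega_j$ with $j\geq1$, then $h=\hat z$ with $z=h_je_j\in\Sigma$. Lemma \ref{lem:star}(i) gives $D=|h_j-\hat u_j^*|$. As $h_j\ge0$, either (a) or (b) holds.

If $x\in\Omega_0$, then $\|h\|_\infty\le2t$. Hence $u^*=re_j$ for some $j$, with $r\ge D-2t>2t$. By Step 1, $h_i\le-h_j$ for $i\ne j$, and so
\[
D=\max\Big(r-h_j,\ \max_{i\ne j}(r+h_i)\Big)=r-h_j .
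\]
This is (a).

\medskip
{\bf Step 3:} An obstacle is active at $x$.

Put $b=\cA h_j-f_j$ and $b^*=\cA\hat u_j^*-f_j$, so that $|b-b^*|\le\cA\delta<D$. In case (a), \eqref{super} gives $b>b^*-D=\hat u_j^*-D=h_j$. By \eqref{lift} this forces $h_j=\hat u_j+t$. In case (b), \eqref{super} gives $b<b^*+D\le\hat u_j^*+D=h_j$, which forces $h_j=\hat u_j-t$. In both cases
\[
D\le|\hat u_j-\hat u_j^*|-t\le4t,
\]
a contradiction.
\end{proof}

\begin{theorem}[Universal rate]\label{thm:rate}
Assume \eqref{5t}, and let $\tilde v$ satisfy $\|\tilde v-v\|_\infty\le1/4$, where $v$ solves \eqref{obstacle}. Let $\tilde h$ correspond to $\tilde v$ as $h$ corresponds to $v$. Define $u'=(\tilde h-\frac t4\one)^+$ in $\Omega$ and $u'=\phi$ on $\Gamma$. Then $u'\in\cK$, and $u'$ satisfies \eqref{5t} with $\frac9{10}t$ in place of $t$.

Consequently, for $0<\veps<1$, starting from $u=0$ in $\Omega$ and $t=1/5$, one reaches the uniform error $\veps$ after $\lceil10\log(1/\veps)\rceil$ such steps, on every graph and for every $k$.
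\end{theorem}

\begin{proof}
We have $h-\frac t2\one\le\tilde h-\frac t4\one\le h$. By Lemma \ref{lem:lift}, the middle vector lies in $\cC$ and is within $\frac92t$ of $\hat u^*$ in the maximum norm. Now apply Lemma \ref{lem:star}(ii) and (iii), using $u^*=(\hat u^*)^+$. The last statement follows from $\frac9{10}\le\ee^{-1/10}$.
\end{proof}

\section{Penalization method}\label{sec:penal}

It remains to solve \eqref{obstacle} with the fixed accuracy $1/4$. This scalar step is auxiliary, and we claim no novelty for it. For undirected Laplacians a nearly linear obstacle solver is given in \cite{CPW}. Our matrix $S$ is signed and nonsymmetric, so we give a direct argument. It uses the fact, exploited in \cite{CMTV}, that Newton's method for exponential nonlinearities can be controlled in the maximum norm.

Assume \eqref{S} and $|c|\le2\cdot\one$. With functions acting entrywise, put
\[
R=50+8\log\kappa,\qquad G_\eta(\xi)=(I-S)\xi+\eta\sinh\xi-Rc .
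\]
Start from $\xi=0$ and $\eta=10R$. While $\eta>\ee^{-R}$, repeat the following.
\begin{enumerate}[(1)]
\item Replace $\eta$ by $\eta/1.1$, and put $\Lambda=\operatorname{diag}(\eta\cosh\xi)$.
\item Find $\zeta$ with
\begin{equation}\label{newton}
\|(I-S+\Lambda)\zeta+G_\eta(\xi)\|_\infty\le\eta/20,
\end{equation}
and replace $\xi$ by $\xi+\zeta$.
\end{enumerate}

\begin{lemma}\label{lem:newton}
The loop ends after $O(R)$ steps, each with $\|\zeta\|_\infty\le0.4$. At the end, $\tilde v=\xi/R$ satisfies $\|\tilde v-v\|_\infty\le1/4$.
\end{lemma}

\begin{proof}
The number of steps is clear from the rule for $\eta$.

\medskip
{\bf Step 1:} Every pass through the loop preserves the inequality
\begin{equation}\label{central}
|G_\eta(\xi)|\le\tfrac15\,\eta\cosh\xi .
\end{equation}
It holds at the start, since $R\|c\|_\infty\le2R=\eta/5$. After (1) we have, for the new $\eta$, $|G_\eta(\xi)|\le(0.22+0.1)\,\eta\cosh\xi$. So \eqref{newton} gives $|(I-S+\Lambda)\zeta|\le0.37\,\Lambda\one$. At an index $a$ where $|\zeta_a|$ is largest, the left side is at least $\Lambda_{aa}|\zeta_a|$. Hence $\|\zeta\|_\infty\le0.4$. Taylor's formula now gives
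\[
|G_\eta(\xi+\zeta)|\le\big(0.05+0.08\,\ee^{0.4}\big)\eta\cosh(\xi+\zeta)\le\tfrac15\,\eta\cosh(\xi+\zeta).
\]

\medskip
{\bf Step 2:} At the end, $\|\tilde v\|_\infty\le9/8$.

Now $\ee^{-R}/1.1<\eta\le\ee^{-R}$, and
\[
\tilde v=c+S\tilde v-\psi/R,\qquad\psi=\eta\sinh\xi-G_\eta(\xi).
\]
By \eqref{central}, $|\psi_a|\le1.2\,\eta\,\ee^{|\xi_a|}$ for all $a$. If $|\xi_a|\ge1$, then $\psi_a$ has the sign of $\xi_a$ and $|\psi_a|\ge\frac14\eta\,\ee^{|\xi_a|}$, because $\tanh1>0.7$.

Suppose that $Y=\|\tilde v\|_\infty>1$. At an index where $|\tilde v_a|=Y$, the equation and the sign of $\psi_a$ give $Y+|\psi_a|/R\le2+Y$. Therefore
\[
\ee^{R(Y-1)}\le8.8R\le\ee^{R/8},
\]
where the last inequality holds since $R\ge50$. Thus $Y\le9/8$.

\medskip
{\bf Step 3:} Comparison with $v$.

Let $z=\tilde v-v$ and suppose that $z_a>1/8$. By Step 2, $v_a<1$, so $v_a\ge(c+Sv)_a$. Also $\tilde v_a>-7/8$, so either $\xi_a\ge1$ or $|\xi_a|\le7R/8$. In both cases $-\psi_a/R\le1.2\,\ee^{-R/8}/R\le1/(8\kappa)$. Subtracting, we get $z_a\le(Sz)_a+1/(8\kappa)$. The case $z_a<-1/8$ is symmetric. Hence $g=(|z|-\frac18\one)^+$ satisfies
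\[
g\le|S|g+\frac1{8\kappa}\one .
\]
By \eqref{S}, $g\le\frac18\one$, and so $\|z\|_\infty\le1/4$.
\end{proof}

In the next theorem, the evaluation of an exponential counts as one operation.

\begin{theorem}[Almost linear time]\label{thm:fast}
Let $\phi_i\le1$, and let $\kappa$ and $\veps\in(0,1/2]$ be given. A state $u\in\cK$ with $\max_\cX\rho(u,u^*)\le\veps$ can be computed from $O(\log(2\kappa)\log(1/\veps))$ diagonally dominant linear systems with $O(km)$ nonzero entries each. With a randomized linear solver, the expected total number of operations is
\[
O\big((km)^{1+o(1)}\log^{O(1)}(2\kappa)\,\log(1/\veps)\big).
\]
\end{theorem}

\begin{proof}
The number of systems follows from Theorem \ref{thm:rate} and Lemma \ref{lem:newton}. To achieve \eqref{newton}, put $S'=(I+\Lambda)^{-1}S$ and $b=-(I+\Lambda)^{-1}G_\eta(\xi)$. Then $S'$ satisfies \eqref{S}, and $\|b\|_\infty\le1$ by Step 1 above. It suffices to solve $(I-S')\zeta=b$ with residual at most $\eta/(20\|I+\Lambda\|_\infty)$ in the maximum norm. By Lemma \ref{lem:newton}, $\|\xi\|_\infty=O(R)$ throughout, so this tolerance is at least $\ee^{-O(R)}=(2\kappa)^{-O(1)}$. Since $|\cI|\le kn\le km$, Proposition \ref{prop:solver} gives the stated cost.
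\end{proof}

For symmetric weights, Proposition \ref{prop:kappa} provides $\kappa$ with $\log\kappa=O(\log(|\cX|\,w_{\max}/w_{\min}))$, where $w_{\max}$ and $w_{\min}$ are the extreme positive weights. The class of $u(x)$ is the true class of $x$ whenever $u(x)$ or $u^*(x)$ has a coordinate larger than $\veps$.

\section{Other interaction coefficients}\label{sec:other}

In this section graphs are undirected and connected, $\Gamma\ne\emptyset$ and $f=0$.

\subsection{Characterization of uniqueness}

Let $\beta_{ij}=\beta_{ji}\ge0$ for $i\ne j$, and set $\beta_{ii}=-1$. On $\cK$ we have
\[
2J_\beta(u)=\sum_{\text{edges }xy}w_{xy}\,q(u(x),u(y)),\qquad q(re_a,se_b)=r^2+s^2+2\beta_{ab}\,rs\ge0 .
\]
Suppose that $i\neq j$ and $\beta_{ij}\ne1$. A \emph{switch of type $(i,j)$} is the following path between two vertices labeled $e_i$ and $e_j$.
\begin{itemize}
\item If $\beta_{ij}<1$, it has one inner vertex $x$ and weights $1,1$. Put $\tau=(1-\beta_{ij})/2$ and $E_0=2-2\tau^2$. Its \emph{states} $0$ and $1$ are $u(x)=\tau e_i$ and $u(x)=\tau e_j$.
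\item If $\beta_{ij}>1$, it has inner vertices $x,y$ and weights $1,W,1$, where $W=2/(\beta_{ij}-1)$. Put $\tau=1/(1+W)$ and $E_0=2-\tau$. Its states $0$ and $1$ are $(u(x),u(y))=(\tau e_i,0)$ and $(0,\tau e_j)$.
\end{itemize}

\begin{lemma}\label{lem:switch}
On a switch, $E=2J_\beta$ equals $E_0$ in both states. In general $E\ge E_0+\frac12\delta^2$, where $\delta$ is the Euclidean distance from $u$ to the nearer state.
\end{lemma}

\begin{proof}
Let $\beta_{ij}<1$ and $u(x)=re_a$. Then $E=2+2r^2+2(\beta_{ia}+\beta_{ja})r$. So $E-E_0=2(r-\tau)^2$ for $a\in\{i,j\}$, and $E-E_0\ge2(r^2+\tau^2)$ for other $a$.

Let $\beta_{ij}>1$, $u(x)=re_a$ and $u(y)=se_b$. Then
\[
E=2+(1+W)(r^2+s^2)+2\beta_{ia}r+2\beta_{jb}s+2W\beta_{ab}\,rs .
\]
If $(a,b)=(i,j)$, we may assume $r\ge s$ by symmetry. Since $W\beta_{ij}=W+2$,
\[
E-E_0=(1+W)(r+s-\tau)^2+2rs\ge(r+s-\tau)^2+2s^2\ge\tfrac12\big((r-\tau)^2+s^2\big).
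\]
The first equality also shows that $E=E_0$ in both states. If $a=b=i$, then
\[
E-E_0=(r-\tau)^2+s^2+W(r-\tau-s)^2+2(\beta_{ij}-W\tau)s,
\]
and $W\tau<1<\beta_{ij}$. If $a=i$ and $b\notin\{i,j\}$, then $E-E_0\ge(r-\tau)^2+s^2$. The cases with $b=j$ and $a\ne i$ are symmetric to the last two. Finally, if $a\ne i$ and $b\ne j$, then $E-E_0\ge\tau+r^2+s^2\ge\tau^2+r^2+s^2=\delta^2$.
\end{proof}

Unequal competition rates, studied in the continuum in \cite{TVZ}, lead to the system
\begin{equation}\label{asym}
u_i=\Big(\cA u_i-\sum_{j\ne i}a_{ij}\cA u_j\Big)^+\qquad\text{in }\Omega,
\end{equation}
whose coefficients $a_{ij}>0$ need not be symmetric.

\begin{theorem}[Sharp uniqueness]\label{thm:class}
Let $k\ge2$.
\begin{enumerate}[(i)]
\item The functional $J_\beta$ has exactly one minimizer in $\cK$ for all graphs and all data $\phi:\Gamma\to\Sigma$ if and only if $\beta_{ij}=1$ for all $i\ne j$.
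\item System \eqref{asym} has exactly one solution in $\cK$ for all graphs and all data $\phi:\Gamma\to\Sigma$ if and only if $a_{ij}=\gamma_j/\gamma_i$ for some $\gamma_1,\dots,\gamma_k>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Theorem \ref{thm:unique} and Lemma \ref{lem:switch}.

For (ii), the rescaling $u_i\mapsto\gamma_iu_i$ replaces $a_{ij}$ by $\gamma_ia_{ij}/\gamma_j$ and preserves the property in question. Hence the condition is sufficient, by Theorem \ref{thm:unique}. Conversely, assume that the property holds.

\medskip
{\bf Step 1:} $a_{ij}a_{ji}=1$ for $i\neq j$.

After rescaling, $a_{ij}=a_{ji}=a$. If $a<1$, join one unlabeled vertex by unit weights to labels $e_i$ and $e_j$. There \eqref{asym} gives $u_i=u_j=(1-a)/2>0$, so there is no solution in $\cK$.

If $a>1$, take the switch built with $a$ in place of $\beta_{ij}$. In state $0$ we have $\cA u(x)=\tau e_i$ and $\cA u(y)=\tau(W\tau e_i+e_j)$. Since $W\tau<a$ and $aW\tau=(W+2)/(W+1)>1$, this state solves \eqref{asym}. By symmetry so does state $1$. Hence $a=1$.

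\medskip
{\bf Step 2:} $a_{ij}a_{jl}a_{li}=1$ for distinct $i,j,l$.

Name these classes $1,2,3$ and read them modulo $3$. After rescaling, $a_{i,i+1}=a$ and $a_{i+1,i}=1/a$, where $a^3$ is the product in question. Suppose that $a\ne1$, so that $d=a+1/a>2$.

Take a hexagon $x_1,\dots,x_6$ with unit weights, and join $x_l$ with weight $d-2$ to a vertex labeled $e_l$. Put $s=(d-2)/d$. Define $u(x_l)=se_l$ for even $l$ and $u(x_l)=0$ for odd $l$. For even $l$ we have $\cA u(x_l)=se_l$, so \eqref{asym} holds. For odd $l$,
\[
\cA u(x_l)=se_l+\frac sd\,(e_{l+1}+e_{l-1}).
\]
For the class $l$, the bracket in \eqref{asym} is $s-(a+1/a)s/d=0$. For the classes $l+1$ and $l-1$ it is at most $s(1/d-1/a)<0$ and $s(1/d-a)<0$, respectively. For any further class it is negative. Thus $u$ is a solution. Exchanging even and odd gives a second one, a contradiction.

\medskip
By the two steps, $\gamma_1=1$ and $\gamma_j=a_{1j}$ for $j\geq2$ satisfy $a_{ij}=\gamma_j/\gamma_i$.
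\end{proof}

\subsection{Complexity of the other models}

\begin{theorem}\label{thm:hard}
Fix $k\ge3$ and a rational $\beta\ge0$ with $\beta\ne1$, and let $\beta_{ij}=\beta$ for all $i\ne j$. Given a graph with rational weights and labels in $\{e_1,\dots,e_k\}$, it is NP-hard to decide whether $\min_\cK J_\beta$ is at most a given rational number.
\end{theorem}

\begin{proof}
We reduce from the unweighted maximum cut problem, which is NP-hard \cite{GJS}.

\medskip
{\bf Step 1:} Construction.

Let $G$ be a graph with $\mu\geq1$ edges. Replace each edge $vv'$ by a directed hexagon in which $v$ and $v'$ are opposite and the other four vertices are new. Call the result $H$. Ignoring orientations, the best cut of a hexagon has $6$ edges if it separates $v$ from $v'$, and $4$ edges otherwise. So
\[
\operatorname{maxcut}(H)=4\mu+2\operatorname{maxcut}(G).
\]
Give the old vertices the color $1$, and color the new ones so that the color increases by one modulo $3$ along each arc.

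Take three vertices labeled $e_1,e_2,e_3$. For each vertex $v$ of $H$ of color $i$, attach to them a switch of type $(i,i+1)$, with inner vertex $x_v$ or inner vertices $x_v,y_v$. For each arc $v\to v'$, join $x_v$ to $x_{v'}$ with a small weight $\alpha>0$. If $\beta>1$, also join $y_v$ to $y_{v'}$ with weight $\alpha$. The resulting graph is connected, and
\[
2J_\beta=\sum_vE_v+\alpha Q,
\]
where $E_v$ is the energy of the switch of $v$, and $Q\ge0$ is the sum of $q$ over the joining edges.

\medskip
{\bf Step 2:} The value of $Q$ when each switch is in one of its states.

The states $s_v\in\{0,1\}$ define a cut of $H$. If $\beta<1$, an arc $v\to v'$ contributes $0$ when $(s_v,s_{v'})=(1,0)$, and $2(1+\beta)\tau^2$ otherwise. On each hexagon, exactly half of the cut arcs are of the first kind. If $\beta>1$, an arc contributes $2\tau^2$ when it is cut, and $2(1+\beta)\tau^2$ otherwise. In both cases
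\[
Q=Q_0-\vartheta\cdot(\text{size of the cut}),\qquad Q_0=12(1+\beta)\tau^2\mu,
\]
with $\vartheta=(1+\beta)\tau^2$ or $\vartheta=2\beta\tau^2$, respectively. The least such value is $Q_*=Q_0-\vartheta\operatorname{maxcut}(H)$.

\medskip
{\bf Step 3:} Choice of $\alpha$.

Let $u$ minimize $J_\beta$, and let $E_*$ be $E_0$ times the number of switches. Let $\delta$ be the Euclidean distance from $u$ to the nearest configuration of Step 2. By Lemma \ref{lem:switch},
\[
E_*+\tfrac12\delta^2+\alpha Q(u)\le2J_\beta(u)\le E_*+\alpha Q_* .
\]
Hence $\delta^2\le2\alpha Q_0$. The function $Q$ is a sum of at most $12\mu$ copies of one quadratic polynomial. So if $\delta\le1$, then $Q(u)\ge Q_*-C\mu\delta$ with $C=C(\beta,k)$. Take $\alpha=c_0\mu^{-3}$ with a sufficiently small rational $c_0=c_0(\beta,k)>0$. Then $\delta\le1$ and $C\mu\delta\le\vartheta/2$, so that
\[
E_*+\alpha(Q_*-\vartheta/2)\le2\min_\cK J_\beta\le E_*+\alpha Q_* .
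\]
For an integer $\ell$, it follows that $\operatorname{maxcut}(H)\ge\ell$ if and only if $2\min_\cK J_\beta\le E_*+\alpha(Q_0-\vartheta\ell)$. All numbers in the construction have polynomial size.
\end{proof}

\section{Conclusion}

Among the functionals \eqref{Jbeta} with nonnegative coefficients, the one chosen in \cite{BFAE} is the only one whose minimizer is always unique. For a constant coupling and $k\geq3$, it is also the only one that can be minimized in polynomial time, unless $\mathrm P=\mathrm{NP}$. Its minimizer is obtained exactly from $n^2$ linear systems, and to high accuracy in almost linear time. Neither algorithm needs symmetric weights. These are worst case bounds, and we have not tested the methods numerically. We do not know whether the $n^4$ in Theorem \ref{thm:exact} can be lowered to $n^3$, the cost of Gaussian elimination.

\section{Appendix}

Here we collect three auxiliary facts used above.

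\begin{proposition}[Maximum principle]\label{prop:max}
Let $g:\cX\to\bR$ and $D=\max_\cX g>\max_\Gamma g$. Then there is a path $x_0,\dots,x_q$ to $\Gamma$ with $g(x_0)=D$ and $g(x_l)<D$ for $l\ge1$. In particular $\cA g(x_0)<D$. Moreover, $\|P^n\|_\infty<1$.
\end{proposition}

\begin{proof}
Take a path to $\Gamma$ from a maximum point, and delete everything before its last maximum point. For the final claim, $(P^n\one)(x)$ is the probability that the random walk from $x$ stays in $\Omega$ for $n$ steps. It is less than $1$, because a shortest path to $\Gamma$ has at most $n$ edges.
\end{proof}

\begin{proposition}\label{prop:kappa}
For symmetric weights one may take $\kappa=n\,w_{\min}^{-1}\sum_{x\in\Omega}d(x)$.
\end{proposition}

\begin{proof}
Let $\chi=\sum_{l\geq0}P^l\one$, extended by zero to $\Gamma$. Then $\chi-\cA\chi=1$ in $\Omega$. Summation by parts gives
\[
\|\nabla\chi\|^2=\sum_{x\in\Omega}d(x)\chi(x)\le\max\chi\sum_{x\in\Omega}d(x).
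\]
The Cauchy--Schwarz inequality along a shortest path from a maximum point to $\Gamma$ gives $(\max\chi)^2\le n\,w_{\min}^{-1}\|\nabla\chi\|^2$. The claim follows.
\end{proof}

We use the following result of Ahmadinejad, Jambulapati, Saberi and Sidford \cite[Theorem 2]{AJSS}. Let $A\ge0$ be a square matrix with spectral radius less than $1$, whose order and number of nonzero entries are at most $N$. Let $K$ bound $\|(I-A)^{-1}\|_1$ and $\|(I-A)^{-1}\|_\infty$, and let $0<\epsilon\le1/2$. Then a randomized algorithm constructs, with high probability, an operator which maps any $b$ to a vector $z$ with $\mathbb E\|(I-A)z-b\|_2\le\epsilon\|b\|_2$. Constructing and applying it takes $N^{1+o(1)}\log^{O(1)}(K/\epsilon)$ operations.

By Markov's inequality, we may check the residual and repeat the call until the residual is at most $2\epsilon\|b\|_2$. The expected cost is of the same order.

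\begin{proposition}\label{prop:solver}
Let $S$ satisfy \eqref{S}, with order and number of nonzero entries at most $N$. Let $\|b\|_\infty\le1$ and $0<\epsilon\le1/2$. A vector $\zeta$ with $\|(I-S)\zeta-b\|_\infty\le\epsilon$ can be found in $N^{1+o(1)}\log^{O(1)}(\kappa/\epsilon)$ expected operations.
\end{proposition}

\begin{proof}
We use the doubling of Gremban \cite{Gr}. Write $S=S^+-S^-$ and put
\[
A=\begin{pmatrix}S^+&S^-\\S^-&S^+\end{pmatrix}.
\]
Then $A^l\one=(|S|^l\one,|S|^l\one)$. So the spectral radius of $A$ is less than $1$, and we may take $K=2N\kappa$. By the quoted theorem, with relative accuracy $\epsilon/(4\sqrt N)$, we find $z,z'$ such that
\[
(I-A)(z,z')=(b+r,\,r'),\qquad\|r\|_\infty,\ \|r'\|_\infty\le\epsilon/2 .
\]
Then $\zeta=z-z'$ satisfies $(I-S)\zeta=b+r-r'$.
\end{proof}

\end{document}
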